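# Multicalibration without Proxy Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training set lacks sensitive attributes, fairness is usually assessed with a second dataset that records demographics but no outcomes. Bharti et al. (2025) showed that proxies learned from such data certify bounds on the true multiaccuracy and multicalibration violations. We ask how much the second dataset can contribute under *any* method, and prove that whatever it can certify can nearly be achieved without it. Take any algorithm that issues valid bias certificates from $n$ outcome records and $m\ge\varepsilon^{-2}$ unlinked demographic records. There is a learner that uses $O(nm/\varepsilon^4)$ outcome records and no demographic data, and whose multicalibration violation is at most twice the median certificate plus $\varepsilon$. One model has this guarantee simultaneously for every possible binary sensitive attribute, however it is correlated with the outcome. The factor two and the product $nm$ are both optimal, and under a standard hardness assumption the learner cannot be efficient. With $\ell$ linked records, a polynomial version of the result holds for certificates up to order $1/\ell$, and this order is tight. Finally, every assumption-free certifier can be efficiently converted into a proxy-based one.

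## 1 Introduction

Multiaccuracy and multicalibration ask that a model be unbiased and calibrated on each of many overlapping groups [HKRR18, KGZ19]. In lending and medicine, the groups of greatest concern are often absent from the data. A developer holds records $(X,Y)$ of features and outcomes. The sensitive attribute $Z$ appears only in a separate collection of records $(X,Z)$, drawn from other people.

Bharti, Clemens-Sewall, Yi and Sulam [BCYS25] showed how to obtain guarantees in this setting. The second dataset is used to learn a proxy $\hat g(X)$ for a group $g(X,Z)$. The calibration error of a model $f$ on the true group then satisfies

$$\mathsf{ECE}(f,g)\le \mathsf{ECE}(f,\hat g)+\min\Big(\mathsf{err}(\hat g),\sqrt{\mathsf{MSE}(f)\,\mathsf{err}(\hat g)}\Big),\tag{1}$$

where $\mathsf{err}(\hat g)=\mathbb P[\hat g\ne g]$. Post-processing on the proxy reduces the right-hand side.

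This is one way of using the two datasets, and there are others. An algorithm can sometimes certify a model with far too few records to predict either $Y$ or $Z$. Moreover, demographic data is sensitive to collect, and proxies infer attributes that people did not disclose. We therefore ask two questions about all algorithms. Is demographic data needed to *achieve* the guarantees that it certifies? Are proxies needed to *certify* them?

For the first question, we show that giving up unlinked demographic data costs only a factor two in the violation, a quadratic increase in sample size at fixed accuracy, and computation. Each cost is unavoidable. For the second, we show that a proxy can be extracted from any assumption-free certifier.

### 1.1 Related Work

**Fairness with proxies.** Chen et al. [CKM+19] analyze the bias of proxy estimates of disparity. Kallus, Mao and Zhou [KMZ22] characterize the disparities compatible with two marginal distributions. Ji, Lei and Spector [JLS23] give bounds of this Fréchet type that remain valid for misspecified models. Diana et al. [DGK+22] show that multiaccurate proxies suffice for downstream parity constraints. The closest work is [BCYS25], whose appendix suggests sharpening (1) with Fréchet inequalities. These works study particular procedures or population-level identification.

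**Fairness without demographics.** Robust training controls the loss on unobserved groups [HSNL18, LBC+20], and group calibration can be bounded by excess risk [LSH19]. The sample complexity of multiaccuracy and multicalibration is well studied for a given class of groups that are functions of $X$ [HPR22, HP23, CLNR26, NR26, Oko26]. Our groups need not be functions of $X$, and no class restricts how $Z$ or $Y$ depends on $X$. To our knowledge, no earlier multicalibration result compares a demographics-free learner with arbitrary certifiers that use demographic data.

**Techniques.** We use the entropy argument behind the pinning lemma [Mon08, RT12], the enumeration of labelings of Hopkins et al. [HKLM22], and standard boosting [HKRR18]. The product $nm$ is suggested by the derandomization of simultaneous-message protocols [BK97]. Section 5 combines the regularity lemma [TTV09] with a hybrid argument, as in work relating testing to learning and simulation [Vad17, KL18, MPV25, DT25]. Our main new step, Lemma 4.2, runs a certifier on two complementary, partly resampled populations.

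### 1.2 Our Contributions

1. We show that a single model, learned without demographic data, matches every certificate from unlinked data up to a factor two (Theorem 4.1).
2. We show that the factor two and the sample size $nm$ are optimal, and give evidence that inefficiency is necessary (Theorem 4.3).
3. We locate, up to a constant, the number of linked records at which this result fails (Theorem 4.4).
4. We prove a converse to (1): small assumption-free certificates yield accurate proxies wherever the outcome is hard to predict (Theorem 5.1).

**Organization.** Sections 2 and 3 give the setting and definitions. Sections 4 and 5 state the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** Let $\mathcal D$ be a distribution of $(X,Z,Y)$ on $\mathcal X\times\mathcal Z\times\{0,1\}$. The feature space $\mathcal X$ is finite, and no sample upper bound depends on its size. The attribute takes $K=|\mathcal Z|\ge2$ values. A group is a function $g:\mathcal X\times\mathcal Z\to\{0,1\}$. A model is a function $f:\mathcal X\to[0,1]$, with $\mathsf{MSE}(f)=\mathbb E(Y-f(X))^2$. We omit arguments inside expectations. Logarithms are natural, $a_+=\max(a,0)$, and $\mathsf{TV}$ is total variation distance.

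**Problem Setting.** An *outcome record* is a draw from $\mathcal D_{XY}$, a *demographic record* is a draw from $\mathcal D_{XZ}$, and a *linked record* is a draw from $\mathcal D$. All records are independent. Linked records appear only in Theorem 4.4.

An analyst may assume that $\mathcal D$ lies in a set $\mathcal M$. To *resample $Y$ on $B\subseteq\mathcal X$* from a kernel $\rho$ is to replace $Y$ by an independent draw from $\rho(\cdot\mid X)$ whenever $X\in B$. Resampling $Z$ is defined likewise. We call $\mathcal M$ *closed under resampling* if both operations preserve it, for all $B$ and $\rho$.

The main example is the set of all distributions, which is the setting of [BCYS25]. The following assumptions also define such sets:

- $Y$ and $Z$ are independent given $X$;
- $\mathrm{Cov}(g,Y\mid X)$ lies in a given interval containing zero;
- the law of $X$ is known.

## 3 Multiaccuracy, Multicalibration and Certificates

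Let $\mathcal S(f)$ be the set of functions $s:\mathcal X\to\{\pm1\}$ that are constant on each level set of $f$. The bias and the calibration error of $f$ on $g$ are

$$\mathsf{AE}_{\mathcal D}(f,g)=\big|\mathbb E[g\,(Y-f)]\big|,$$

$$\mathsf{ECE}_{\mathcal D}(f,g)=\sum_v\big|\mathbb E[g\,(Y-f)\mathbf 1\{f=v\}]\big|=\max_{s\in\mathcal S(f)}\mathbb E[s\,g\,(Y-f)].$$

**Definition 3.1** ([KGZ19, HKRR18], in the form used by [BCYS25])**.** A model is $(\mathcal G,\alpha)$-*multiaccurate* if $\mathsf{AE}_{\mathcal D}(f,g)\le\alpha$ for all $g\in\mathcal G$. It is $(\mathcal G,\alpha)$-*multicalibrated* if the same holds for $\mathsf{ECE}$.

**Definition 3.2 (Certifier).** An $(n,m)$-*certifier* $A$ for a group $g_A$ is a randomized algorithm that reads $n\ge1$ outcome records and $m\ge1$ demographic records. It returns a model $F$ and a number $U\in[0,1]$. It is *sound on* $\mathcal M$ if

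$$\mathbb P_{\mathcal D}\big[\mathsf{AE}_{\mathcal D}(F,g_A)>U\big]\le 1/20\qquad\text{for all }\mathcal D\in\mathcal M.$$

Its *median certificate* is $\mathsf{cert}_A(\mathcal D)=\min\{u:\mathbb P_{\mathcal D}[U\le u]\ge1/2\}$.

This definition asks little. The certifier may tailor its model to one group, and it need only bound the bias. Since $\mathsf{AE}\le\mathsf{ECE}$, an algorithm that certifies multicalibration on $\mathcal G$ gives a certifier for each $g\in\mathcal G$. For example, the method of [BCYS25] is sound on all distributions when (1) is evaluated on held-out data with a sampling margin.

## 4 Matching Certificates without Demographic Data

We now state the main result.

**Theorem 4.1.** *Let $\mathcal M$ be closed under resampling, and let $\mathcal A$ be a finite family of $(n,m)$-certifiers that are sound on $\mathcal M$. Let $\varepsilon,\delta\in(0,1/2)$ and $m\ge\varepsilon^{-2}$. There is a learner that takes an initial model $f_0$ and*

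$$N=O\!\left(\frac{nm\log K\,\log(1/\delta)+\log|\mathcal A|}{\varepsilon^4}\right)$$

*outcome records from an arbitrary distribution $P$, and reads no demographic data. With probability at least $1-\delta$, it returns a deterministic model $\hat f$ with $O(1/\varepsilon)$ values such that $\mathsf{MSE}(\hat f)\le\mathsf{MSE}(f_0)+\varepsilon$ and*

$$\mathsf{ECE}_{\mathcal D}(\hat f,g_A)\le 2\,\mathsf{cert}_A(\mathcal D)+\varepsilon\tag{2}$$

*simultaneously for all $A\in\mathcal A$ and all $\mathcal D\in\mathcal M$ with $\mathcal D_{XY}=P$.*

The proof is in Appendix B.2. The condition on $m$ can always be met by adding records that the certifiers ignore. We make three remarks.

First, (2) covers every way of attaching a sensitive attribute to the population, including attributes chosen after seeing $\hat f$. If some algorithm in the family would have certified $(\mathcal G,\alpha)$-multiaccuracy with probability at least $1/2$, then $\hat f$ is $(\mathcal G,2\alpha+\varepsilon)$-multicalibrated.

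Second, the dependence on $|\mathcal A|$ is logarithmic. One learner can thus compete, at no further cost, with all sound $(n,m)$-certifiers whose program and group can be described in $nm$ bits.

Third, the learner does not know which attributes have small certificates. It achieves the guarantee, but demographic data is still needed to verify it.

For the pipeline of [BCYS25], one could argue as in [HKLM22]: train a proxy on every labeling of the $m$ records and multicalibrate on all the results. A general certifier builds no proxy, so this argument does not apply. We instead show that soundness alone provides a way to improve any model that violates (2).

Fix a model $f$, a certifier $A$, a function $s:\mathcal X\to\{\pm1\}$ and a number $u>0$. Define

$$\mathcal C(f,A,s,u)=\big\{\mathcal D\in\mathcal M:\ \mathsf{cert}_A(\mathcal D)\le u,\ \ \mathbb E_{\mathcal D}[s\,g_A(Y-f)]\ge2u+\varepsilon/2\big\}.$$

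Write $\mathsf{cor}(h)=\mathbb E_{\mathcal D}[h(X)(Y-f(X))]$, which depends on $\mathcal D$ only through $\mathcal D_{XY}$. Put $\gamma=\varepsilon/800$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, each tuple $(f,A,s,u)$ has a randomized procedure, called its auditor, with the following properties. It reads $O(nm\log K)$ outcome records and $O(nm)$ demographic records. It returns $h:\mathcal X\to\{\pm1\}$ such that*

$$\mathbb P_{\mathcal D}[\mathsf{cor}(h)\ge\gamma]\ge\gamma\qquad\text{for every }\mathcal D\in\mathcal C(f,A,s,u).$$

The proof is in Appendix B.1. We learn to imitate one of the two labels well enough to fool $A$. We then run $A$ twice, once with the imitation on $\{s=-1\}$ and once with it on $\{s=1\}$. Each run is accurate to about $u$, so the imitation hides at most about $2u$ of the violation. The remainder gives the direction $h$. Imitating whichever label is cheaper gives the product $nm$.

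The auditor still reads demographic labels. However, its output can be checked on outcome records alone, so the learner can try every labeling.

> **Algorithm 1: Multicalibration without Demographics**
>
> Set $T=\lfloor16/\gamma^2\rfloor+1$ and $J=\lceil\gamma^{-1}\log(2T/\delta)\rceil$. For $t=0,\dots,T-1$:
>
> 1. Let $f$ be $f_t$ rounded to the nearest multiple of $1/\lceil2/\gamma\rceil$.
> 2. Draw $J$ fresh batches of outcome records. Each batch has one record for every record that an auditor reads.
> 3. For each batch, $A\in\mathcal A$, $s\in\mathcal S(f)$ and $u\in\frac\varepsilon4\mathbb Z\cap(0,2]$, draw coins for the auditor of $(f,A,s,u)$. In the records designated as demographic, replace the outcomes by values of $Z$ in every possible way. Run the auditor on each completion with those coins. Let $\mathcal H$ be the set of all outputs.
> 4. Using fresh outcome records, estimate $\mathsf{cor}(h)$ within $\gamma/4$ for all $h\in\mathcal H$, with failure probability $\delta/(2T)$.
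> 5. If some $h$ has estimate at least $3\gamma/4$, let $f_{t+1}$ be $f_t+\gamma h/4$ clipped to $[0,1]$. Otherwise return $f$.
>
> If the loop ends, return the last $f$.

Algorithm 1 loses a factor two, multiplies the two sample sizes, and is inefficient. The next result shows that none of these costs can be removed.

**Theorem 4.3.** *In each statement below, $Z$ is binary, $g=Z$, and the certifier is sound on all distributions.*

*(a) For every $c<2$ there are $\varepsilon>0$, a certifier and a distribution $P$ for which no model satisfies (2) with $c$ in place of $2$.*

*(b) For all $n,m\ge12800$ there is an $(n,m)$-certifier such that achieving (2) for every $P$, with $\varepsilon=1/40$ and probability $9/10$, requires $\Omega(nm)$ outcome records.*

*(c) Assume that parities with noise rate $1/4$ cannot be distinguished from random labels in polynomial time. There is a polynomial-time certifier on $\mathcal X=\{0,1\}^d$ such that no polynomial-time learner, returning a circuit, achieves (2) for every $P$ with $\varepsilon=1/100$ and probability $9/10$.*

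The proof is in Appendix B.3. Audits sometimes also have a small linked validation set. The following result shows that such a set changes the conclusion only when its size is of the order of the reciprocal of the certificate.

**Theorem 4.4.** *Consider certifiers that read $r\ge\varepsilon^{-2}$ records in total, of which $\ell\ge1$ are linked, and that are sound on all distributions.*

*(a) Theorem 4.1 holds with $(r\log K)^2$ in place of $nm\log K$, where (2) is asserted for all pairs with $\mathsf{cert}_A(\mathcal D)\le1/(100\ell)$.*

*(b) For every $\ell\ge160$ and every $\mathcal X$ there is such a certifier with the following property. Achieving (2) whenever $\mathsf{cert}_A(\mathcal D)\le4/\ell$, with $\varepsilon=1/40$ and probability $9/10$, requires $|\mathcal X|/2$ outcome records.*

The proof is in Appendix B.4.

## 5 Recovering Proxies from Certificates

We turn from achieving a guarantee to certifying one. Let $\Pi$ be a partition of $\mathcal X$ that refines the level sets of $f$. For a cell $C$, put

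$$w_C=\mathbb P[X\in C],\qquad y_C=\mathbb P[X\in C,\,Y=1],\qquad z_C=\mathbb P[X\in C,\,g=1].$$

Define $\psi_{1}(v;w,y,z)=\min(y,z)-vz$ and $\psi_{-1}(v;w,y,z)=vz-(y+z-w)_+$. The Fréchet inequalities give

$$\mathsf{ECE}_{\mathcal D}(f,g)\le\Gamma(f,\Pi):=\max_{s\in\mathcal S(f)}\sum_{C\in\Pi}\psi_{s(C)}\big(f(C);w_C,y_C,z_C\big).$$

This bound can be estimated from unlinked records. We show that, for a suitable learned partition, no algorithm improves on it.

**Theorem 5.1.** *Let $A$ be an $(n,m)$-certifier for $g$ that is sound on all distributions, and let $f$ be a model with $L$ values. There is an algorithm whose number of unlinked records, arithmetic operations and calls to $A,f,g$ is polynomial in $n,m,K,L,1/\varepsilon$ and $\log(1/\delta)$. It returns scores $\bar p,\bar q:\mathcal X\to[0,1]$ with $O(1/\varepsilon)$ values each. Put*

$$u=\mathsf{cert}_A(\mathcal D),\quad \hat g=\mathbf 1\{\bar q>\tfrac12\},\quad\hat y=\mathbf 1\{\bar p>\tfrac12\},\quad B=\{|\bar q-\tfrac12|\ge|\bar p-\tfrac12|\}.$$

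*For every $\mathcal D$, the following hold with probability at least $1-\delta$.*

*(a) $\mathbb P[X\in B,\ \hat g\ne g]+\mathbb P[X\notin B,\ \hat y\ne Y]\le2u+\varepsilon$.*

*(b) If $\tau\le\mathbb P[Y=1\mid X]\le1-\tau$ for some $\tau>0$, then $\mathsf{err}(\hat g)\le(u+\varepsilon)/\tau$.*

*(c) If $A$ always returns $F=f$ and is sound with $\mathsf{ECE}$ in place of $\mathsf{AE}$, then $\Gamma(f,\Pi)\le u+\varepsilon$, where $\Pi$ is the partition by the values of $(f,\bar p,\bar q)$.*

The proof is in Appendix B.5. By (a), a small certificate means that we can efficiently predict either the group or the outcome of nearly every individual. By (b), when outcomes are noisy, the proxy error term in (1) is optimal among all algorithms up to the factor $1/\tau$. By (c), stratifying on two learned scores removes that factor when auditing a fixed model.

## 6 Conclusion

Unlinked demographic data is needed to verify multicalibration and can save computation. Its statistical value for achieving certifiable multicalibration is limited to a factor two in error and, at fixed accuracy, a quadratic saving in samples.

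Our auditors come from a minimax argument, so Theorem 4.1 is an information-theoretic result and does not give a practical procedure. We have not shown that its dependence on $\varepsilon$ or $K$ is optimal. It also does not cover assumptions that resampling destroys, such as smoothness of $\mathbb E[Y\mid X]$.

## Impact Statement

These results do not justify skipping fairness audits, since a demographics-free learner cannot tell which groups it has protected. They also point to a privacy concern. When outcomes are noisy, a strong assumption-free certificate from unlinked data is possible only if group membership can be inferred from the features.

## References

[BCYS25] B. Bharti, M. V. Clemens-Sewall, P. H. Yi, J. Sulam. Multiaccuracy and multicalibration via proxy groups. ICML 2025.

[BK97] L. Babai, P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. CCC 1997.

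[CKM+19] J. Chen, N. Kallus, X. Mao, G. Svacha, M. Udell. Fairness under unawareness. FAT* 2019.

[CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.

[DGK+22] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth, S. Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. FAccT 2022.

[DT25] C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653.

[HKLM22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT 2022.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[HP23] L. Hu, C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. ITCS 2023.

[HPR22] L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. ALT 2022.

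[HSNL18] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML 2018.

[JLS23] W. Ji, L. Lei, A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

[KGZ19] M. Kim, A. Ghorbani, J. Zou. Multiaccuracy: black-box post-processing for fairness in classification. AIES 2019.

[KL18] P. Kothari, R. Livni. Improper learning by refuting. ITCS 2018.

[KMZ22] N. Kallus, X. Mao, A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. Management Science, 2022.

[LBC+20] P. Lahoti et al. Fairness without demographics through adversarially reweighted learning. NeurIPS 2020.

[LSH19] L. Liu, M. Simchowitz, M. Hardt. The implicit fairness criterion of unconstrained learning. ICML 2019.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

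[MPV25] C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC 2025.

[NR26] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

[Oko26] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[Vad17] S. Vadhan. On learning vs. refutation. COLT 2017.

## A Additional Theoretical Results

The first lemma adapts the pinning argument of [Mon08, RT12] to records of several kinds.

Draw $\mathcal D$ from a finitely supported prior. A *block* is a list of independent records from $\mathcal D$, of prescribed kinds. One kind is the *target*. A block contains $b$ target records $(X_i,V_i)$, whose labels take $\kappa\ge2$ values. Let $R=\lceil2\cdot10^4\,b\log\kappa\rceil$, let $t$ be independent and uniform on $\{0,\dots,R-1\}$, and let $H_t$ consist of $t$ blocks. Let $W$ be a further block and $(X,V)$ a further target record. Define

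$$\rho(v\mid x)=\mathbb P[V=v\mid X=x,\,t,\,H_t],$$

with an arbitrary distribution when the conditioning event is null. Given the prior, $\rho$ is a function of $(t,H_t)$ alone.

**Lemma A.1.** *Select target records of $W$ by any fixed rule depending on their positions and features. Form $\widetilde W$ by replacing the selected labels with independent draws from $\rho(\cdot\mid X_i)$. Then the laws of $(t,H_t,W)$ and $(t,H_t,\widetilde W)$ are within total variation $1/100$.*

*Proof.* Let $W^*$ be obtained by resampling all target labels, and let $O$ be everything in $W$ other than those labels. Write $\mathsf H$ for entropy. For fixed $t$, put $e_t=\mathsf H(V\mid X,H_t)$. The chain rule gives

$$\mathsf{KL}\big((H_t,W)\,\|\,(H_t,W^*)\big)=\sum_{i=1}^b\big[e_t-\mathsf H(V_i\mid H_t,O,V_{<i})\big].$$

Apart from $X_i$ and $H_t$, the $i$th conditioning consists of parts of the other records of $W$. Given $\mathcal D$, these are independent of $(X_i,V_i,H_t)$ and distributed as part of one more block. Conditioning reduces entropy, so $\mathsf H(V_i\mid H_t,O,V_{<i})\ge e_{t+1}$.

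The divergence is thus at most $b(e_t-e_{t+1})$, and its average over $t$ is at most $b\log\kappa/R$. By Pinsker's inequality, $(t,H_t,W)$ and $(t,H_t,W^*)$ are within $1/200$.

Resampling the selected labels sends $W$ to $\widetilde W$ and preserves the law of $(t,H_t,W^*)$. Hence $(t,H_t,\widetilde W)$ is also within $1/200$ of that law. The triangle inequality completes the proof. ∎

The second lemma records the classical Fréchet bounds.

**Lemma A.2.** *Let $\mathcal D$ have $p=\mathbb E[Y\mid X]$ and $q=\mathbb E[g\mid X]$, and put $\Delta=\mathbb E\min(p,1-p,q,1-q)$. Among distributions with the same $(X,Y)$ and $(X,Z)$ marginals, $\mathbb E[gY\mid X=x]$ ranges, separately for each $x$, over*

$$\big[(p+q-1)_+,\ \min(p,q)\big].$$

*This interval contains $pq$ and has length $\min(p,1-p,q,1-q)$. For $0\le a\le\Delta$, two such distributions $\mathcal D_1,\mathcal D_2$ satisfy*

$$\mathbb E_{\mathcal D_1}[gY]-\mathbb E_{\mathcal D_2}[gY]=a,\qquad\mathsf{TV}(\mathcal D,\mathcal D_1)+\mathsf{TV}(\mathcal D,\mathcal D_2)\le2a.$$

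*Proof.* The interval expresses nonnegativity of the $2\times2$ table of $(g,Y)$ given $x$, and the independent table has entry $pq$. At a given $x$, flip $Y$ on mass $\lambda$ of each of the events $\{g=1,Y=0\}$ and $\{g=0,Y=1\}$. This preserves both marginals, raises $\mathbb E[gY]$ by $\lambda$ and moves mass $2\lambda$. It can be continued up to the upper endpoint. Flipping on the other two events reaches the lower endpoint. For the last claim, make moves of the first type for $\mathcal D_1$ and of the second type for $\mathcal D_2$, of total size $a$. ∎

## B Proofs

Let $m_0=\lceil900/\varepsilon^2\rceil$. By Hoeffding's inequality, the mean of $m_0$ independent copies of a $[-1,1]$-valued variable is within $\varepsilon/8$ of its expectation, except with probability $1/400$.

### B.1 Proof of Lemma 4.2

Write $g=g_A$ and $\mathcal C=\mathcal C(f,A,s,u)$, and assume $\mathcal C$ is nonempty. For any distribution $\mathcal D'$, put $\theta(\mathcal D')=\mathbb E_{\mathcal D'}[g(Y-f)]$.

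*Step 1: A confidence interval for $\theta$.* A *run* applies $A$ to obtain $(F,U)$. It then computes the mean $\hat\theta$ of $g\cdot(F-f)$ on $m_0$ further demographic records. We have $\theta=\mathbb E[g(Y-F)]+\mathbb E[g(F-f)]$. So a run on records from any $\mathcal D'\in\mathcal M$ satisfies

$$\mathbb P\big[|\hat\theta-\theta(\mathcal D')|>U+\varepsilon/8\big]\le\tfrac1{20}+\tfrac1{400}=0.0525.\tag{3}$$

Let a block contain the records for two runs, performed with independent coins. It has $2n$ outcome records and $2(m+m_0)=O(m)$ demographic records. Consider the event

$$\mathcal E=\{U_1\le u,\ U_2\le u,\ \hat\theta_1\le\hat\theta_2\}.$$

Under any $\mathcal D\in\mathcal C$, the two runs are independent and identically distributed. By symmetry,

$$\mathbb P_{\mathcal D}[\mathcal E]\ge\tfrac12\,\mathbb P_{\mathcal D}[U\le u]^2\ge\tfrac18.\tag{4}$$

*Step 2: Choosing the label to imitate.* The auditor reads $R$ blocks, with $R$ as in Lemma A.1.

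- If $n\le m\log K$, the target label is $Y$. Then $R=O(n)$, giving $O(n^2)$ outcome records and $O(nm)$ demographic records.
- If $n>m\log K$, the target label is $Z$. Then $R=O(m\log K)$, giving $O(nm\log K)$ outcome records and $O(m^2\log K)$ demographic records.

In both cases the counts are within the stated bounds.

*Step 3: Two complementary populations.* Draw $\mathcal D$ from any finitely supported prior on $\mathcal C$, and let $t,H_t,\rho$ be as in Lemma A.1. Define $\mathcal D^+$, $\mathcal D^-$ and $\mathcal D^\circ$ by resampling the target label from $\rho$ on $\{s=-1\}$, on $\{s=1\}$ and on all of $\mathcal X$, respectively. All three lie in $\mathcal M$. Splitting each expectation according to the sign of $s$ gives

$$\theta(\mathcal D^+)-\theta(\mathcal D^-)=\mathbb E_{\mathcal D}[s\,g(Y-f)]-\mathbb E_{\mathcal D^\circ}[s\,g(Y-f)].\tag{5}$$

Take a fresh block. Resample the target labels of the first run where $s=-1$, and those of the second run where $s=1$. By (4) and Lemma A.1, the event $\mathcal E$ has probability at least $0.115$ on the altered block.

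Given $(\mathcal D,t,H_t)$, the two altered runs read independent records from $\mathcal D^+$ and $\mathcal D^-$, respectively. So (3) applies to each. With probability at least $0.115-2(0.0525)=0.01$, the event $\mathcal E$ occurs and both intervals are correct. In that case

$$\theta(\mathcal D^+)-\theta(\mathcal D^-)\le\hat\theta_1-\hat\theta_2+2u+\varepsilon/4\le2u+\varepsilon/4.$$

Combining this with (5) and the definition of $\mathcal C$, we obtain

$$\mathbb P_{\mathcal D,t,H_t}\Big[\mathbb E_{\mathcal D^\circ}[s\,g(Y-f)]\ge\varepsilon/4\Big]\ge\tfrac1{100}.\tag{6}$$

*Step 4: Extracting a direction.* We construct $h$ from $(t,H_t)$ so that

$$\mathbb E\big[\mathsf{cor}(h)_+\big]\ge\varepsilon/400=2\gamma,\tag{7}$$

where the expectation includes the prior.

Suppose the target is $Y$, and put $\hat p(x)=\rho(1\mid x)$. The inner expectation in (6) equals $\mathbb E_{\mathcal D}[s\,g(\hat p-f)]$, which is at most $\mathbb E_{\mathcal D}|\hat p-f|$. Hence $\mathbb E|\hat p(X)-f(X)|\ge\varepsilon/400$ over all the randomness. Take $h=\mathrm{sign}(\hat p-f)$, with $\mathrm{sign}(0)=1$. Since $\hat p(X)=\mathbb E[Y\mid X,t,H_t]$,

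$$\mathbb E[\mathsf{cor}(h)]=\mathbb E\big[h(X)(\hat p(X)-f(X))\big]=\mathbb E|\hat p(X)-f(X)|.$$

This gives (7).

Suppose the target is $Z$, and put $\hat q(x)=\sum_z\rho(z\mid x)g(x,z)$. The inner expectation in (6) equals $\mathsf{cor}(s\hat q)$. Hence $\mathbb E[\mathsf{cor}(s\hat q)_+]\ge\varepsilon/400$. Round each value of $s\hat q$ randomly to $\pm1$, preserving its mean, and call the result $h$. The map $h\mapsto\mathsf{cor}(h)_+$ is convex, so Jensen's inequality gives (7).

*Step 5: Removing the prior.* There are finitely many maps from $R$ blocks to $\{\pm1\}^{\mathcal X}$. By (7) and the minimax theorem, for each finite subset of $\mathcal C$ some mixture of these maps has $\mathbb E_{\mathcal D}[\mathsf{cor}(h)_+]\ge2\gamma$ throughout that subset. Each $\mathcal D$ imposes a closed condition on the compact simplex of mixtures. So a single mixture works for all of $\mathcal C$, and we take it as the auditor.

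Finally, $\mathsf{cor}(h)\le1$ gives $2\gamma\le\gamma+\mathbb P_{\mathcal D}[\mathsf{cor}(h)\ge\gamma]$. ∎

### B.2 Proof of Theorem 4.1

*Step 1: A violation is detected.* Condition on the history before a round of Algorithm 1, which fixes $f$. Suppose $f$ violates (2), and fix a violating pair $(A,\mathcal D)$. This pair may depend on $f$, but it is chosen before the records of the round are drawn.

Let $s\in\mathcal S(f)$ attain $\mathsf{ECE}_{\mathcal D}(f,g_A)$. Let $u$ be the least positive multiple of $\varepsilon/4$ that is at least $\mathsf{cert}_A(\mathcal D)$. Then $2u+\varepsilon/2\le2\,\mathsf{cert}_A(\mathcal D)+\varepsilon$, so $\mathcal D\in\mathcal C(f,A,s,u)$.

For the analysis, attach to each record designated as demographic an independent label $Z\sim\mathcal D(\cdot\mid X,Y)$. Since $\mathcal D_{XY}=P$, each batch becomes a correctly distributed input for the auditor. This completion is among those that the algorithm tries. By Lemma 4.2, $\mathcal H$ contains some $h$ with $\mathsf{cor}(h)\ge\gamma$, except with probability $(1-\gamma)^J\le\delta/(2T)$.

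By a union bound, with probability at least $1-\delta$ neither this step nor the estimation step fails in any round. On that event, line 5 never returns a model that violates (2).

*Step 2: Termination.* On the same event, each update uses an $h$ with $\mathsf{cor}(h)\ge\gamma/2$. Since $|f-f_t|\le\gamma/4$, we have $\mathbb E[h(Y-f_t)]\ge\gamma/4$. Clipping does not increase squared error, so

$$\mathsf{MSE}(f_{t+1})\le\mathsf{MSE}(f_t)-2\cdot\tfrac\gamma4\cdot\tfrac\gamma4+\tfrac{\gamma^2}{16}=\mathsf{MSE}(f_t)-\tfrac{\gamma^2}{16}.$$

There are therefore fewer than $T$ updates, and the algorithm returns in line 5. The final rounding raises the $\mathsf{MSE}$ by at most $\gamma/2\le\varepsilon$.

*Step 3: Sample size.* Each batch has $O(nm\log K)$ records and $K^{O(nm)}$ completions. There are $|\mathcal A|\,2^{O(1/\varepsilon)}$ triples $(A,s,u)$. As $m\ge\varepsilon^{-2}$,

$$\log|\mathcal H|=O(nm\log K+\log|\mathcal A|+\log J).$$

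By Hoeffding's inequality, a round uses $O\big(J\,nm\log K+\varepsilon^{-2}\log(|\mathcal H|T/\delta)\big)$ records. Since $J=O(\varepsilon^{-2}\log(1/\delta))$ and $T=O(\varepsilon^{-2})$, the bound on $N$ follows. ∎

### B.3 Proof of Theorem 4.3

**(a)** Let $\mathcal X$ be a single point, and put $p=\mathbb EY$ and $q=\mathbb EZ$. The bias of the constant model $v$ is at most

$$\omega(v;p,q)=\max\{\min(p,q)-vq,\ vq-(p+q-1)_+\}.$$

This function is 1-Lipschitz in each of $p$ and $q$. The certifier estimates both within $\eta$ with probability $0.95$. It returns the $v$ minimizing the estimated $\omega$, and takes $U$ to be that minimum plus $2\eta$, capped at $1$. It is sound, and $\mathsf{cert}\le\min_v\omega(v;p,q)+4\eta$.

We may assume $c\ge1$. Fix $0<p<1-c/2$. For $Z\equiv1$, the certificate is at most $4\eta$ and the model $v$ has violation $|v-p|$. For $Z=Y$, the certificate is at most $p/2+4\eta$, by taking $v=1/2$, and the model $v$ has violation $p(1-v)$. A model meeting both guarantees would give

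$$p(1-p-4c\eta-\varepsilon)\le cp/2+4c\eta+\varepsilon.$$

This is false for small $\eta$ and $\varepsilon$.

**(b)** Put $u=1/40$, $d=\lfloor u^2nm/320\rfloor$ and $\mathcal X=\{1,\dots,d\}$. A *$y$-collision* is an outcome record $(x,y)$ together with a demographic record $(x,1)$ having the same $x$. If for some $y$ there is no $y$-collision, the certifier returns $F\equiv1-y$ and $U=u$. Otherwise it returns any model and $U=1$.

*Step 1: Soundness.* The model $F\equiv1-y$ has bias $\mathbb P[Z=1,Y=y]$. Suppose this exceeds $u$. It suffices to show that a $y$-collision is then absent with probability at most $1/40$.

View every record as the projection of an independent linked record. Put $\lambda=u/(2d)$. Using auxiliary randomness, cut each event $\{X=x,Z=1,Y=y\}$ into pieces of probability $\lambda$, discarding a remainder smaller than $\lambda$. This produces at least $u/\lambda-d=d$ pieces. Keep exactly $d$ of them.

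Let $Q$ count the pairs of an outcome record and a demographic record that fall in the same piece. Each such pair is a $y$-collision. Pairs with no common record are independent, so

$$\mathbb EQ=nmd\lambda^2\ge80,\qquad\mathrm{Var}\,Q\le\mathbb EQ+nm(n+m)d\lambda^3.$$

By Chebyshev's inequality and $n,m\ge320/u$,

$$\mathbb P[Q=0]\le\frac1{80}+\frac2u\Big(\frac1n+\frac1m\Big)\le\frac1{40}.$$

*Step 2: The learner must recover the outcome.* Let $X$ be uniform and $Y=\sigma(X)$, where $\sigma\in\{0,1\}^{\mathcal X}$. For $Z=Y$ there is never a 0-collision, and for $Z=1-Y$ there is never a 1-collision. Both attributes have certificate $u$. Hence (2) implies

$$\mathbb E|Y-\hat f|=\mathbb E[Y(1-\hat f)]+\mathbb E[(1-Y)\hat f]\le4u+2\varepsilon\le0.15.$$

A learner that succeeds with probability $9/10$ thus has expected error at most $1/4$. For uniformly random $\sigma$, its expected error on each unseen point is $1/2$. So $\frac12(1-N/d)\le\frac14$, which gives $N\ge d/2=\Omega(nm)$.

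**(c)** The certifier uses Gaussian elimination over $\mathbb F_2$ to find an affine function $\hat g$ consistent with $d+10$ demographic records. It takes $\hat g\equiv0$ if there is none. Its model $F$ is the empirical mean of $Y$ on $\{\hat g=1\}$, or $0$ if no such record appears. Its bound $U$ is a held-out estimate of $\mathsf{err}(\hat g)+\mathsf{AE}(F,\hat g)$ plus a Hoeffding margin, capped at $1$. This is sound by the triangle inequality.

Let $X$ be uniform, let $a\ne0$, and let $Y$ be $\langle a,X\rangle \bmod 2$ flipped with probability $1/4$. Let $Z$ be this parity or its complement. Then $\hat g=Z$ except with probability $2^{-9}$. So $O(1)$ further records give $\mathsf{cert}\le1/100$ for both attributes.

Let $\chi$ be $1$ where the parity is $1$, and $-1$ elsewhere. Applying (2) to both attributes gives $\mathbb E[\chi\hat f]\ge\mathbb E[\chi Y]-0.06=0.19$. Therefore

$$\mathbb E[(2Y-1)\hat f]=\tfrac12\,\mathbb E[\chi\hat f]\ge0.095.$$

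For uniformly random labels, this expectation is $0$ for every model. Running the learner and estimating the expectation on fresh records distinguishes the two cases in polynomial time, contrary to the assumption. ∎

### B.4 Proof of Theorem 4.4

**(a)** Replace each $u$ in Algorithm 1 by $\min(u,1/(100\ell))$. Step 1 of Appendix B.2 still places every violating distribution with $\mathsf{cert}_A(\mathcal D)\le1/(100\ell)$ in some $\mathcal C(f,A,s,u)$. We construct an auditor for this set that reads $O(r^2\log K)$ linked records.

*Step 1: Imitating both labels.* Let a block consist of $r+m_0$ linked records, with target label $(Z,Y)$. Then $R=O(r\log K)$. Take a finitely supported prior on $\mathcal C$, and let $\rho$ be as in Lemma A.1. Let $\mathcal D^\circ$ draw $X$ as under $\mathcal D$, and then draw $(Z,Y)$ from $\rho(\cdot\mid X)$. Let $\hat p$ and $\hat q$ be the conditional means of $Y$ and $g$ under $\rho$. Put

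$$\phi=s\,(g-\hat q)(Y-f).$$

Run $A$ on the first $r$ records of a block, deleting labels as needed. Let $\bar\phi$ be the mean of $\phi$ on the other $m_0$ records, and define

$$\mathcal E=\{U\le u,\ \bar\phi>2u+\varepsilon/8\}.$$

*Step 2: The event $\mathcal E$ is unlikely under $\mathcal D^\circ$.* Let $\Delta$ be the quantity of Lemma A.2 for $\mathcal D^\circ$. That lemma gives

$$\mathbb E_{\mathcal D^\circ}\phi=\mathbb E\big[s\,(\mathbb E_{\mathcal D^\circ}[gY\mid X]-\hat p\hat q)\big]\le\Delta.$$

If $\Delta\le2u$, then $\mathcal E$ has probability at most $1/400$.

Otherwise, apply Lemma A.2 with $a=\min(\Delta,3u)>2u$ to obtain $\mathcal D_1,\mathcal D_2$. They have the same $(X,Z)$ marginal, so no model has bias at most $u$ under both. Only the $\ell$ linked records distinguish either one from $\mathcal D^\circ$. Soundness therefore gives

$$\mathbb P_{\mathcal D^\circ}[U\le u]\le\tfrac2{20}+2a\ell\le0.16.$$

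In both cases $\mathbb P_{\mathcal D^\circ}[\mathcal E]\le0.16$.

*Step 3: The auditor.* By Lemma A.1, $\mathcal E$ has probability at most $0.17$ on a real block. There $\mathbb P[U\le u]\ge1/2$, so $\bar\phi\le2u+\varepsilon/8$ with probability at least $0.33$. Hence $\mathbb E_{\mathcal D}\phi\le2u+\varepsilon/4$ with probability at least $0.32$. In that case

$$\mathsf{cor}(s\hat q)=\mathbb E_{\mathcal D}[s\,g(Y-f)]-\mathbb E_{\mathcal D}\phi\ge\varepsilon/4.$$

Randomized rounding and Step 5 of Appendix B.1 now give the auditor. The learner keeps the outcomes in each batch and enumerates the $K^{O(r^2\log K)}$ attribute labelings. The rest of Appendix B.2 is unchanged.

**(b)** Let $g=Z$ be binary. If for some $y$ no linked record has $Z=1$ and $Y=y$, the certifier returns $F\equiv1-y$ and $U=4/\ell$. Otherwise it returns $U=1$. A false certificate has probability at most $2(1-4/\ell)^\ell\le2e^{-4}<1/20$. The attributes $Z=Y$ and $Z=1-Y$ both have certificate $4/\ell\le1/40$. Step 2 in the proof of Theorem 4.3(b) now applies with $d=|\mathcal X|$. ∎

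### B.5 Proof of Theorem 5.1

Put $\eta=1/\lceil7/\varepsilon\rceil$, $M=n+m$ and $\alpha=\frac13\min\big(\eta,\frac1{8M}\big)$. We maintain kernels $\rho_Y$ and $\rho_Z$, both initially uniform. A *simulated record* has a real feature vector and a label drawn from the appropriate kernel. Put

$$\hat p(x)=\rho_Y(1\mid x),\qquad\hat q(x)=\sum_z\rho_Z(z\mid x)g(x,z).$$

Let $\bar p,\bar q$ be their roundings to the nearest multiple of $\eta$. Let $\Pi$ be the partition by the values of $(f,\bar p,\bar q)$.

*Step 1: Probes.* A *probe* is a $[-1,1]$-valued function $h(x,v)$ of one record, whose label is $V\in\{Y,Z\}$. Its *advantage* is

$$\mathbb E\Big[h(X,V)-\sum_v\rho_V(v\mid X)h(X,v)\Big].$$

*Cell probes* are the functions $\sigma(x)y$ and $\sigma(x)g(x,z)$, where $\sigma$ is $\pm1$-valued and constant on the cells of $\Pi$.

A *hybrid probe* for a threshold $u'\in\eta\mathbb Z\cap[0,1]$ is drawn as follows. Choose $i$ uniformly from $\{1,\dots,M\}$. Fill the inputs of $A$ before position $i$ with real records and those after it with simulated records, and fix the coins of $A$. The probe is $\mathbf 1\{U\le u'\}$, viewed as a function of the $i$th record.

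By telescoping, the expected advantage of this probe is $1/M$ times the gap

$$\mathbb P_{\rm real}[U\le u']-\mathbb P_{\rm sim}[U\le u'].$$

If the gap is at least $1/4$, the probe has advantage at least $1/(8M)$ with probability at least $1/(8M)$.

*Step 2: Learning the kernels.* In each round, draw $O(M\log(K/(\alpha\delta)))$ hybrid probes for every threshold. Using fresh records, estimate the advantages of these probes and of all cell probes within $\alpha$. There are $2^{|\Pi|+1}$ cell probes and $|\Pi|=O(L/\eta^2)$, so polynomially many records suffice. The best cell probe is found cell by cell.

If no estimate reaches $2\alpha$, stop. Otherwise take such a probe $h$, whose true advantage is at least $\alpha$. Replace $\rho_V(\cdot\mid x)$ by the Euclidean projection of $\rho_V(\cdot\mid x)+(\alpha/K)h(x,\cdot)$ onto the simplex. The potential

$$\sum_{V\in\{Y,Z\}}\mathbb E\,\big\|\mathbb P[V=\cdot\mid X]-\rho_V(\cdot\mid X)\big\|_2^2$$

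starts at no more than $4$ and falls by at least $2\alpha^2/K-\alpha^2/K$ per update. So there are at most $4K/\alpha^2$ updates, and we abort if there are more. The kernels are evaluated at any $x$ by replaying the updates, at polynomial cost.

By a union bound over rounds, with probability at least $1-\delta$ all estimates are accurate, and every gap of at least $1/4$ produces a probe with advantage at least $1/(8M)\ge3\alpha$. At termination every examined probe has advantage below $3\alpha$. Hence every gap is below $1/4$, and every cell probe has advantage below $\eta$. Allowing for rounding,

$$\sum_C|y_C-\bar p(C)w_C|\le\tfrac32\eta,\qquad\sum_C|z_C-\bar q(C)w_C|\le\tfrac32\eta.\tag{8}$$

Let $u'\le u+\eta$ be the least threshold that is at least $u$. Then

$$\mathbb P_{\rm sim}[U\le u']>1/4.\tag{9}$$

*Step 3: Parts (a) and (b).* Put $\Delta=\mathbb E\min(\hat p,1-\hat p,\hat q,1-\hat q)$. By Lemma A.2, two distributions have the simulated marginals and values of $\mathbb E[gY]$ that differ by $\Delta$. The input of $A$ has the simulated law under both. By (9) and soundness, with probability greater than $1/4-1/10$ its model has bias at most $u'$ under both. Hence $\Delta\le2u'$.

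The set $B$ and the functions $\hat g,\hat y$ are constant on cells. By (8), the left side of (a) is therefore at most

$$\mathbb E\min(\bar p,1-\bar p,\bar q,1-\bar q)+3\eta\le\Delta+4\eta\le2u+\varepsilon.$$

For (b), inequality (8) gives $\mathbb P[X\notin B,\hat g\ne g]\le\frac12\mathbb P[X\notin B]+\frac32\eta$. The noise condition gives $\mathbb P[X\notin B,\hat y\ne Y]\ge\tau\,\mathbb P[X\notin B]$. Since $\tau\le1/2$, part (a) yields

$$\mathsf{err}(\hat g)\le\frac{2u+\varepsilon}{2\tau}+\frac32\eta\le\frac{u+\varepsilon}\tau.$$

*Step 4: Part (c).* Each $\psi_{\pm1}$ is homogeneous of degree one in $(w,y,z)$ and 1-Lipschitz in each of $y$ and $z$. Let $s$ attain the maximum in $\Gamma(f,\Pi)$. Using (8) and then undoing the rounding,

$$\Gamma(f,\Pi)\le\mathbb E\,\psi_{s(X)}\big(f(X);1,\hat p(X),\hat q(X)\big)+4\eta.$$

By Lemma A.2, some $\mathcal D'$ with the simulated marginals attains the upper Fréchet endpoint where $s=1$ and the lower endpoint where $s=-1$. The expectation above equals $\mathbb E_{\mathcal D'}[s\,g(Y-f)]$, which is at most $\mathsf{ECE}_{\mathcal D'}(f,g)$. By (9) and soundness at $\mathcal D'$, this is at most $u'$. Therefore $\Gamma(f,\Pi)\le u+5\eta\le u+\varepsilon$. ∎
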